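\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\LL}{LL}

\begin{document}

\title{From the uniform CLT to the strong invariance principle under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

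\begin{abstract}
We prove that, for a strictly stationary $\alpha$-mixing sequence, the uniform central limit theorem implies an almost sure Gaussian approximation of the sequential empirical process, and hence Strassen's law of the iterated logarithm. The function class may be unbounded, and no entropy condition is imposed. Apart from measurability, we assume only that $\alpha^{-1}(u)Q(u)^2/\log\log(1/u)$ is integrable at zero, where $Q$ is the quantile function of the envelope. This condition cannot be weakened. The proof yields a Fuk--Nagaev inequality for arbitrary function classes. We also show that the Kuelbs and Ledoux--Talagrand criterion for the law of the iterated logarithm fails under geometric $\alpha$-mixing. Applications to bracketing classes and to repeated changepoint tests are given.
\end{abstract}

\noindent AMS 2020 Classification: Primary 60F17, Secondary 60F15, 60B12\\
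\noindent Keywords: sequential empirical processes, strong invariance principle, law of the iterated logarithm, $\alpha$-mixing

\section{Introduction}\label{sec:intro}

Limit theory for empirical processes indexed by functions has three levels. The uniform central limit theorem (CLT) describes the process at one large sample size $n$. The uniform functional central limit theorem (FCLT) describes it at all sample sizes up to $n$. The strong invariance principle and the law of the iterated logarithm (LIL) describe an entire infinite sample path. Most of the work on a given class goes into the first level, so one would like to know when the other two follow from it.

For i.i.d.\ data this is understood. The uniform CLT always implies the uniform FCLT \cite[Section 2.12]{vdVW}. Pisier \cite{Pisier} proved that in a Banach space the CLT and a finite second moment imply the LIL. Heinkel \cite{Heinkel} and Goodman, Kuelbs \& Zinn \cite{GKZ} obtained the exact moment condition $E[\|X\|^2/\log\log\|X\|]<\infty$, and Dudley \& Philipp \cite{DuP} proved the corresponding strong invariance principle for empirical processes.

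For $\alpha$-mixing data, uniform CLTs were obtained by Andrews \& Pollard \cite{AP} and Ben Hariz \cite{Hariz}, among others. Mohr \cite{Mohr}, whose paper is our starting point, treated unbounded classes and stressed that under dependence even the second level needs a separate argument. She reached it through a moment version of equicontinuity and a theorem of Volgushev \& Shao \cite{VS}; see Scholze \& Steland \cite{SS} for arrays. Recently Dedecker, Kroll, Merlev\`ede \& Wendler \cite{DKMW}, building on B\"ucher \cite{Bucher}, showed for arbitrary classes that the uniform CLT implies the uniform FCLT if
\begin{equation}\label{eq:DMR}
\int_0^1\alpha^{-1}(u)Q(u)^2\,du<\infty .
\end{equation}
This is the condition of Doukhan, Massart \& Rio \cite{DMR94}, applied to the envelope.

Results at the third level use additional structure. Under \eqref{eq:DMR} the strong invariance principle is due to Rio \cite{Rio95} for real variables and to Dedecker \& Merlev\`ede \cite{DM} in Hilbert spaces, following Dehling \& Philipp \cite{DeP}. Berkes \& Philipp \cite{BP77} treated the empirical distribution function. For Banach spaces and function classes see Kuelbs \& Philipp \cite{KP}, Dehling \cite{Deh83b}, Arcones \cite{Arcones} and again \cite{DeP}. The general results there rest on $\phi$-mixing or absolute regularity, which allow blocks of observations to be replaced by independent ones. Dehling \cite{Deh83a} showed that $\alpha$-mixing allows no such replacement in infinite dimensions. We are not aware of a result that derives the LIL from the uniform CLT for arbitrary classes under $\alpha$-mixing, even with bounded functions and a geometric rate.

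This paper proves that implication, together with the strong invariance principle, under a condition weaker than \eqref{eq:DMR}. For i.i.d.\ data the condition reduces to the classical one, and in every other case we give a counterexample when it fails. The hypothesis on the empirical process is also sharp in order of magnitude, which is not so for independent data. For bounded i.i.d.\ summands, partial sums of order $\sqrt{n\log\log n}$ in probability are of that order almost surely (Kuelbs \cite{Kuelbs}, Ledoux \& Talagrand \cite[Chapter 8]{LT}). Under geometric $\alpha$-mixing, we show that no order larger than $\sqrt n$ in probability is sufficient.

The main idea is to count the times at which the partial sums move by a prescribed distance. The number of moves that come too early can be controlled by applying the mixing coefficient to one event at a time, so the dimension plays no role. A Hoffmann-J\o rgensen inequality then squares the error probability, which gives the exact condition.

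Section \ref{sec:main} contains the definitions and results, Section \ref{sec:appl} two applications, and Section \ref{sec:proofs} the proofs.

\section{A uniform strong invariance principle and LIL}\label{sec:main}

After fixing notation we state the main result, Theorem \ref{thm:main}. Theorems \ref{thm:nec} and \ref{thm:LT} concern the sharpness of its hypotheses, and Theorem \ref{thm:FN} is the deviation inequality.

\subsection{Definitions and notations}

Throughout, $\{X_t:t\in\Z\}$ is a strictly stationary sequence with values in a measurable space $\cX$, and $\cF$ is a class of measurable functions $\cX\to\R$ with an integrable envelope. The norm of $l^\infty(\cF)$ is denoted by $\|\cdot\|$, and weak convergence is understood as in \cite{vdVW}. We put
\[
\LL x:=\log\log\max(x,e^e),\qquad a_n:=\sqrt{n\LL n}.
\]

\begin{definition}[Empirical process]
Let $Y_t(\ph):=\ph(X_t)-E[\ph(X_t)]$ and $S_n:=Y_1+\dots+Y_n$. The \emph{sequential empirical process} is
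\[
G_n(s,\ph):=n^{-1/2}S_{\lfloor ns\rfloor}(\ph),\qquad s\in[0,1],\ \ph\in\cF .
\]
The \emph{uniform CLT} holds if $n^{-1/2}S_n$ converges weakly in $l^\infty(\cF)$ to a tight centered Gaussian element $G$.
\end{definition}

\begin{definition}[Mixing coefficient and quantile function]
For $t\ge1$ let
\[
\alpha(t):=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i:i\le0),\ B\in\sigma(X_i:i\ge t)\big\}.
\]
The sequence is \emph{strongly mixing} if $\alpha(t)\to0$. For $u\in(0,1)$ let
\[
\alpha^{-1}(u):=\min\{t\ge1:\alpha(t)\le u\},\qquad Q(u):=\inf\{x\ge0:P(\|Y_0\|>x)\le u\}.
\]
Both functions are nonincreasing and right-continuous.
\end{definition}

\subsection{Main results}

We use the following assumptions.
\begin{enumerate}
\item[\textbf{(A1)}] The sequence is strongly mixing, and there is a countable $\cF_0\subset\cF$ such that every $\ph\in\cF$ is the pointwise limit of a sequence in $\cF_0$.
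\item[\textbf{(A2)}] $\displaystyle\int_0^1\frac{\alpha^{-1}(u)Q(u)^2}{\LL(1/u)}\,du<\infty$.
\end{enumerate}

\begin{theorem}[Strong invariance principle]\label{thm:main}
Let \textbf{(A1)} and \textbf{(A2)} hold.
\begin{enumerate}
\item[(i)] If $\|S_n\|/\sqrt n$ is bounded in probability, then $\limsup_{n}\|S_n\|/a_n<\infty$ a.s.
\item[(ii)] If the uniform CLT holds with limit $G$, then, on the product of the probability space with the unit interval, there are independent copies $Z_1,Z_2,\dots$ of $G$ such that
\[
\max_{k\le n}\Big\|S_k-\sum_{t=1}^kZ_t\Big\|=o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
It suffices to check \textbf{(A2)} with the quantile function $Q_F$ of an envelope $F$, since $Q\le Q_F+E[F(X_0)]$. For uniformly bounded classes, \textbf{(A2)} holds if $\sum_t\alpha(t)/\LL t<\infty$. For i.i.d.\ data it is equivalent to $E[\|Y_0\|^2/\LL\|Y_0\|]<\infty$. Both statements follow from Lemma \ref{lem:int}. Taking for $\cF$ the dual unit ball shows that the theorem holds in every separable Banach space.
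\end{remark}

Let $H\subset l^\infty(\cF)$ be the reproducing kernel Hilbert space of $G$. Let $\cK$ be the set of functions $(s,\ph)\mapsto\int_0^sg(v)(\ph)\,dv$, where $g:[0,1]\to H$ and $\int_0^1\|g(v)\|_H^2\,dv\le1$.

\begin{corollary}[Uniform functional LIL]\label{cor:LIL}
In the setting of Theorem \ref{thm:main}(ii), the sequence $G_n/\sqrt{2\LL n}$ is a.s.\ relatively compact in $l^\infty([0,1]\times\cF)$, and its set of limit points is $\cK$. In particular, with $\sigma^2:=\sup_\ph E[G(\ph)^2]$, almost surely
\[
\limsup_{n\to\infty}\frac{\|G_n(1,\cdot)\|}{\sqrt{2\LL n}}=\sigma,\qquad
\limsup_{n\to\infty}\sup_{s\in[0,1]}\frac{\|G_n(s,\cdot)-sG_n(1,\cdot)\|}{\sqrt{2\LL n}}=\frac\sigma2 .
\]
\end{corollary}

The next result shows that \textbf{(A2)} is the exact condition, even for a single function. It allows any mixing rate other than independence, where the necessity of \textbf{(A2)} is the Borel--Cantelli lemma. Counterexamples to the LIL for power rates, without the requirement that the CLT holds, go back to \cite{DMR94,Rio95}.

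\begin{theorem}[Necessity of \textbf{(A2)}]\label{thm:nec}
Let $\bar\alpha(t)$, $t\ge1$, be nonincreasing with limit zero and $\bar\alpha(1)>0$. Let $\bar Q:(0,1)\to[0,\infty)$ be nonincreasing, right-continuous and integrable. Suppose that \textbf{(A2)} fails for $\bar\alpha$ and $\bar Q$. Then there is a strictly stationary centered real sequence with $\alpha\le\bar\alpha$ and $Q\le\bar Q$ such that $S_n/\sqrt n$ has a nondegenerate normal limit, while $\limsup_n|S_n|/a_n=\infty$ a.s.
\end{theorem}

Nor can the order $\sqrt n$ in Theorem \ref{thm:main}(i) be increased.

\begin{theorem}[Necessity of the order $\sqrt n$]\label{thm:LT}
For every positive sequence $\omega_n\to\infty$ there are a stationary reversible Markov chain with $\alpha(t)\le2^{-t}$ and a countable class of functions with values in $[0,1]$ such that
\[
\frac{\|S_n\|}{\omega_n\sqrt n}\to0\ \text{ in probability},\qquad \limsup_{n\to\infty}\frac{\|S_n\|}{a_n}=\infty\ \text{ a.s.}
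\]
\end{theorem}

The choice $\omega_n=\sqrt{\LL n}$ shows that the criterion of Kuelbs and Ledoux--Talagrand does not extend to geometrically $\alpha$-mixing sequences.

The last result has the form of Rio's Fuk--Nagaev inequality for real variables \cite[Chapter 6]{Rio17}, with a quantile of the partial sums in place of their variance. For $y>0$ let
\[
R(u):=\alpha^{-1}(u)Q(u),\qquad \Psi(y):=\int_0^1Q(u)I\{R(u)>y\}\,du .
\]

\begin{theorem}[Deviation inequality]\label{thm:FN}
Let \textbf{(A1)} hold. If $m\in\N$ and $y>0$ satisfy $\max_{k\le m}P(\|S_k\|>y)\le1/128$, then for all $r\in\N$
\[
P\Big(\max_{0\le i\le k\le rm}\|S_k-S_i\|>60\,ry\Big)\le2^{-r}+192\,\frac{m\Psi(y)}{y}.
\]
\end{theorem}

\section{Applications}\label{sec:appl}

Theorem \ref{thm:main} uses only the conclusion of a uniform CLT, so it can be combined with existing theorems as they stand. Assumption \textbf{(A1)} is in force in this section.

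\subsection{Classes with a bracketing condition}

Suppose that $\alpha(t)$ decays geometrically, that the envelope lies in $L_p$ for some $p>2$, and that
\[
\int_0^1(1+\log^2x)\sqrt{\log N_{[\,]}(x,\cF,L_2)}\,dx<\infty .
\]
The uniform CLT then holds by \cite[Corollary 1]{DKMW}, and \eqref{eq:DMR} follows from H\"older's inequality. So the strong invariance principle and Corollary \ref{cor:LIL} hold for these classes without further assumptions. The same is true in the setting of the bracketing CLT of Doukhan, Massart \& Rio \cite{DMR95} for absolutely regular sequences, where \eqref{eq:DMR} also holds; see \cite[Remark 4]{DKMW}.

Under the assumptions of Mohr's uniform FCLT \cite{Mohr}, one finite set of brackets provides an envelope $F\in L_{2+\gamma}$, and $\sum_t\alpha(t)^{\gamma/(2+\gamma)}<\infty$. With $\alpha(0):=1$,
\[
\int_0^1\alpha^{-1}(u)Q_F(u)^2du=\sum_{t\ge0}\int_0^{\alpha(t)}Q_F(u)^2du\le\|F(X_0)\|_{2+\gamma}^2\sum_{t\ge0}\alpha(t)^{\frac{\gamma}{2+\gamma}}<\infty .
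\]
Hence both conclusions hold there as well.

\subsection{Repeated changepoint tests in regression}

Let $X_t=(V_t,W_t)\in\R\times\R^d$ consist of a response and a regressor. The changepoint test in \cite[Section 3.2]{Mohr} is based on
\[
\beta_n(s,z):=\frac1{\sqrt n}\Big(\sum_{t=1}^{\lfloor ns\rfloor}V_tI\{W_t\le z\}-\frac{\lfloor ns\rfloor}{n}\sum_{t=1}^nV_tI\{W_t\le z\}\Big).
\]
Suppose that under the null hypothesis the data are stationary, \textbf{(A2)} holds with the envelope $|V_0|$, and the functions $(v,w)\mapsto vI\{w\le z\}$ satisfy the uniform CLT. Corollary \ref{cor:LIL} gives
\[
\limsup_{n\to\infty}\ \sup_{s,z}\frac{|\beta_n(s,z)|}{\sqrt{2\log\log n}}=\frac\sigma2\quad\text{a.s.}
\]
In the model of \cite{Mohr} the summands are uncorrelated, so $\sigma^2=\sup_z\operatorname{Var}(V_0I\{W_0\le z\})$. If the test is repeated after every observation with critical value $c\sqrt{2\log\log n}$, then the number of false alarms is a.s.\ finite for $c>\sigma/2$ and a.s.\ infinite for $c<\sigma/2$.

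\section{Proofs of main results}\label{sec:proofs}

Let $\cL$ be the closed subspace of those $z\in l^\infty(\cF)$ for which $z(\ph_k)\to z(\ph)$ whenever $\ph_k\to\ph$ pointwise in $\cF$. It contains every $Y_t$ by dominated convergence. On $\cL$ the norm is a supremum over $\cF_0$, so all norms below are measurable. We write $\xi_t:=\|Y_t\|$ and exclude the trivial case $E[\xi_0]=0$.

Intervals of time are intervals of integers. For such an interval $J$ let
\[
S(J):=\sum_{t\in J}Y_t,\qquad M(J):=\max\{\|S(J')\|:J'\subset J\text{ an interval}\},\qquad M_n:=M((0,n]),
\]
with $M(\emptyset)=0$. The function $M$ is monotone, and it is subadditive when an interval is split. Given $n=rm$ and $w\ge0$, put $B_k:=((k-1)m,km]$ and
\[
D_w(J):=\sum_{k=1}^r\big(M(B_k\cap J)-w\big)^+,\qquad D_w:=D_w((0,n]).
\]
Then $M_n\le rw+D_w$, and $D_w=M_n$ if $r=1$ and $w=0$.

We start with the quantile truncation used by Rio \cite{Rio95,Rio17}.

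\begin{lemma}\label{lem:trunc}
For every $y>0$ there are $q\in\N$ and $h\ge0$ with
\[
qh\le y,\qquad \frac{\alpha(q)}q\le\frac{2\Psi(y)}y,\qquad E[(\xi_0-h)^+]\le\Psi(y).
\]
\end{lemma}

\begin{proof}
The set $\{R>y\}$ has the form $(0,v)$ with $0\le v\le1$. Let $h:=Q(v)$, where $Q(1):=0$ and values at $0$ are right limits. Then $E[(\xi_0-h)^+]\le\int_0^vQ=\Psi(y)$. If $h=0$, then $\Psi(y)\ge E[\xi_0]>0$ and any large $q$ will do. Otherwise take $q:=\lfloor y/h\rfloor$. Since $R(v)\le y$, we have $q\ge\alpha^{-1}(v)\ge1$. Thus $\alpha(q)/q\le2vh/y\le2\Psi(y)/y$.
\end{proof}

Part (i) of the next lemma is a version of the Ottaviani inequalities in \cite{Bucher,DKMW}. Part (ii) applies the same argument to Hoffmann-J\o rgensen's inequality \cite[Chapter 6]{LT}.

\begin{lemma}\label{lem:OHJ}
For all $x,y>0$ and $w\ge0$,
\begin{enumerate}
\item[(i)] $P(M_n>4x+6y)\le2\max_{k\le n}P(\|S_k\|>x)+3n\Psi(y)/y$,
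\item[(ii)] $P(D_w>2x+3y+w)\le P(D_w>x)^2+3n\Psi(y)/y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $q,h$ from Lemma \ref{lem:trunc}. The event $N:=\{\sum_{t=1}^n(\xi_t-h)^+>y\}$ has probability at most $n\Psi(y)/y$. Outside $N$, the sum of the $\xi_t$ over any $2q$ or fewer indices in $(0,n]$ is at most $3y$.

Let $\tau\ge1$ be a stopping time, $A_i:=\{(i-1)q<\tau\le\min(iq,n)\}$ and $J_i:=((i+1)q,n]$. At most $n/q$ of the intervals $J_i$, $i\ge1$, are nonempty. Let $C_i\in\sigma(X_t:t\in J_i)$, with $C_i$ empty if $J_i$ is. Then
\begin{equation}\label{eq:cut}
\sum_iP(A_i\cap C_i)\le P(\tau\le n)\max_iP(C_i)+\frac nq\alpha(q)\le P(\tau\le n)\max_iP(C_i)+\frac{2n\Psi(y)}y .
\end{equation}

For (i), let $\tau:=\min\{k:\|S_k\|>2x+3y\}$ and $C_i:=\{\|S(J_i)\|>x\}$. If $M_n>4x+6y$, then $\tau\le n$. On $A_i\setminus N$, either $C_i$ occurs or $\|S_n\|>x$. Now use \eqref{eq:cut} and stationarity.

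For (ii), note that for $0\le a\le b\le n$ at most one block meets both $(0,a]$ and $(b,n]$. Therefore
\[
D_w\le D_w((0,a])+\sum_{a<t\le b}\xi_t+D_w((b,n])+w .
\]
Let $\tau:=\min\{k:D_w((0,k])>x\}$ and $C_i:=\{D_w(J_i)>x\}$. On $A_i\setminus N$, the choice $a=\tau-1$, $b=\min((i+1)q,n)$ shows that $D_w>2x+3y+w$ implies $C_i$. By monotonicity, $\{\tau\le n\}=\{D_w>x\}$ and $P(C_i)\le P(D_w>x)$. So \eqref{eq:cut} gives the claim.
\end{proof}

The following lemma is the key step.

\begin{lemma}\label{lem:rounds}
Let $n=rm$, $x,y>0$, $z\ge x+2y$ and $p\in(0,1]$, and suppose that $P(M_m>x)\le p$. Then for all $s\in\N$
\[
P(D_{2z}>3sz)\le2^r(8p)^s+\frac{3n\Psi(y)}{psy}.
\]
\end{lemma}

\begin{proof}
Take $q,h$ from Lemma \ref{lem:trunc}, and write $e(J):=\sum_{t\in J}(\xi_t-h)^+$ and $\cA_t:=\sigma(X_i:i\le t)$. Define stopping times by $T_0:=0$ and
\[
T_{l+1}:=\min\{t\in q\N:\ t>T_l+q,\ M((T_l+q,t])>x\},
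\]
with $\min\emptyset=\infty$. Call $(T_l,T_{l+1}]$ the $l$-th \emph{round}, and call it \emph{short} if its length is at most $m$.

If the first $q$ indices of a round are removed, and also the last $q$ when it is finite, then $M\le x$ on the rest. Hence $M(J)\le x+2qh+e(J)\le z+e(J)$ for every finite interval $J$ inside a round. A block that contains $\nu_k$ whole rounds meets at most $\nu_k+2$ rounds, and the rounds it contains are short. It follows that
\begin{equation}\label{eq:Dnu}
D_{2z}\le z\nu+e((0,n]),
\end{equation}
where $\nu$ is the number of short rounds contained in $(0,n]$.

For a multiple $t\ge0$ of $q$ let $C_t:=\{M((t+q,t+q+m])>x\}$, so that $P(C_t)\le p$. A round starting at $t$ can be short only if $C_t$ occurs. Call $t$ \emph{bad} if $P(C_t\mid\cA_t)>2p$. The event $A$ that $t$ is bad belongs to $\cA_t$, and so
\[
pP(A)\le P(A\cap C_t)-P(A)P(C_t)\le\alpha(q).
\]
A round contained in $(0,n]$ starts at a multiple of $q$ in $[0,n-2q]$. There are at most $n/q$ such times, and the number $\nu'$ of bad ones has mean at most $2n\Psi(y)/(py)$. By Markov's inequality,
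\begin{equation}\label{eq:badtimes}
P(\nu'>s)+P\big(e((0,n])>sy\big)\le\frac{3n\Psi(y)}{psy}.
\end{equation}

Let $\chi_l$ be the indicator that $T_l$ is finite and not bad and that round $l$ is short. It is $\cA_{T_{l+1}}$-measurable, and $E[\chi_l\mid\cA_{T_l}]\le2p$. So any $s$ prescribed indicators are all equal to one with probability at most $(2p)^s$.

Suppose that $\nu\ge2s$ and $\nu'\le s$. Fewer than $r$ rounds in $(0,n]$ are not short, so the first $2s$ short rounds have indices $l<r+2s$. At least $s$ of them have $\chi_l=1$. Thus
\[
P(\nu\ge2s,\ \nu'\le s)\le\binom{r+2s}{s}(2p)^s\le2^r(8p)^s .
\]
Together with \eqref{eq:Dnu} and \eqref{eq:badtimes} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FN}]
We may assume that $192\,m\Psi(y)/y\le1$. Lemma \ref{lem:OHJ}(i) then gives $P(M_m>10y)\le1/32$. Apply Lemma \ref{lem:rounds} with $x=10y$, $z=12y$, $p=1/32$ and $s=r$, and use $M_{rm}\le2rz+D_{2z}$.
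\end{proof}

We next rewrite \textbf{(A2)}. The proof uses only that $\alpha^{-1}\ge1$ and $Q\not\equiv0$ are nonincreasing, so it applies to $\bar\alpha$ and $\bar Q$ as well.

\begin{lemma}\label{lem:int}
Condition \textbf{(A2)} is equivalent to
\begin{equation}\label{eq:A2R}
\int_0^1\frac{Q(u)R(u)}{\LL R(u)}\,du<\infty ,
\end{equation}
and it implies $\alpha(t)\le t^{-1/2}$ for large $t$.
\end{lemma}

\begin{proof}
Where $R(u)\le u^{-1/4}$, we have $Q(u)R(u)\le u^{-1/2}$. Elsewhere $\LL(1/u)\le3\LL R(u)$. So \textbf{(A2)} implies \eqref{eq:A2R}. Conversely, assume \eqref{eq:A2R}. The function $x/\LL x$ is increasing and $Q$ is bounded away from zero near $0$, so $uR(u)/\LL R(u)$ is bounded near $0$. Hence both $R(u)$ and $\alpha^{-1}(u)$ are at most $u^{-2}$ for small $u$. This gives \textbf{(A2)} and the bound on $\alpha$.
\end{proof}

Assume \textbf{(A2)}. For $j\ge3$ call $I_j:=(2^j,2^{j+1}]$ the $j$-th \emph{stage}. Let $r=r_j$ be the power of two in $[\log j,2\log j)$, and put
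\[
n:=2^j,\qquad m:=n/r,\qquad \lambda=\lambda_j:=\sqrt{nr}=r\sqrt m .
\]
We split $I_j$ into $r$ blocks of length $m$. Define
\[
c_j:=j^{-2}+\frac n\lambda\int_0^1Q(u)\min\big(1,R(u)/\lambda\big)^2\,du .
\]
Since $I\{R>y\}\le\max(1,\lambda/y)^2\min(1,R/\lambda)^2$,
\begin{equation}\label{eq:err}
n\Psi(y)/y\le\max(1,\lambda/y)^3c_j\qquad\text{for all }y>0 .
\end{equation}
We have $n/\lambda=\lambda/r$ and $\lambda_{j+1}\ge\sqrt2\lambda_j$, and $r_j$ is of the order of $\LL\lambda_j$. Splitting the sum at $\lambda_j=x$ gives
\[
\sum_j\frac{\lambda_j}{r_j}\min(1,x/\lambda_j)^2\le C\frac{x}{\LL x}\qquad\text{for all }x\ge0.
\]
Thus $\sum_jc_j<\infty$ by Lemma \ref{lem:int}. Call $j$ \emph{regular} if $c_j\le r_j^{-6}$, and \emph{exceptional} otherwise. Finally, for $b\ge1$ let
\[
\pi(b):=\limsup_{l\to\infty}\max_{k\le l}P\big(\|S_k\|>b\sqrt l\big),\qquad
D^{(j)}:=\sum_{B\text{ block of }I_j}\big(M(B)-24b\sqrt m\big)^+ .
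\]

\begin{lemma}\label{lem:stage}
Let \textbf{(A1)} and \textbf{(A2)} hold, let $\|S_k\|/\sqrt k$ be bounded in probability, and let $\ep>0$.
\begin{enumerate}
\item[(i)] Almost surely, $M(I_j)\le5\ep\lambda_j$ for all large exceptional $j$.
\item[(ii)] If $\pi(b)<e^{-2b/\ep}/16$, then almost surely $D^{(j)}\le150\ep\lambda_j$ for all large regular $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that each inequality fails with probability $O(c_j)$. By stationarity we replace $I_j$ by $(0,n]$. Constants may depend on $\ep$ and $b$, and $j$ is large.

(i) Let $k:=\lceil c_j^{-1/18}\rceil$ and $y:=\ep\lambda/(60k)$. Since $j$ is exceptional, $k\le2r^{1/3}$, and so $y/\sqrt n\ge\ep r^{1/6}/120\to\infty$. Theorem \ref{thm:FN} therefore applies with $n$ and $k$ in place of $m$ and $r$. With \eqref{eq:err} it yields
\[
P(M_n>\ep\lambda)\le P(M_{kn}>60ky)\le2^{-k}+Ck^3c_j=O(c_j^{1/2}).
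\]
Now apply Lemma \ref{lem:OHJ}(ii) with a single block, $w=0$ and $x=y=\ep\lambda$. By \eqref{eq:err}, $P(M_n>5\ep\lambda)=O(c_j)$.

(ii) Let $y:=\sqrt m=\lambda/r$ and $p:=e^{-2b/\ep}/8$. Since $j$ is regular, \eqref{eq:err} gives
\[
n\Psi(y)/y\le r^3c_j\le c_j^{1/2}\to0 .
\]
As $2\pi(b)<p$, Lemma \ref{lem:OHJ}(i) shows that $P(M_m>10b\sqrt m)\le p$. Apply Lemma \ref{lem:rounds} with $z=12b\sqrt m$ and $s=\lceil\ep r/b\rceil\le2\ep r/b$. Using $e^{-r}\le1/j\le c_j^{1/2}$, we obtain
\[
P(D_{2z}>72\ep\lambda)\le2^re^{-2r}+3c_j^{1/2}/p=O(c_j^{1/2}).
\]
Finally apply Lemma \ref{lem:OHJ}(ii) with $x=72\ep\lambda$, $y=\ep\lambda$ and $w=2z\le\ep\lambda$. It gives $P(D_{2z}>150\ep\lambda)=O(c_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), choose $b$ with $\pi(b)<e^{-2}/16$ and apply Lemma \ref{lem:stage} with $\ep=b$. Since $M(I_j)\le24b\lambda_j+D^{(j)}$, almost surely $M(I_j)\le174b\lambda_j$ for all large $j$. The claim follows from
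\begin{equation}\label{eq:geom}
\sum_{j:\,2^j<k}\lambda_j=O(a_k).
\end{equation}

The proof of (ii) has two steps. It uses the CLT on blocks of length about $n/\log\log n$, as in de Acosta \cite{deA}, and the coupling of discretized block sums of Berkes \& Philipp \cite{BP79}.

\textit{Step 1: Construction of the Gaussian sequence.} By tightness and the portmanteau theorem, $G$ takes its values in a separable closed subspace $\cL_0$ of $\cL$. Let $z_1,z_2,\dots$ be dense in $\cL_0$. For a block $B$ of stage $j$ let $U_B:=S(B)/\sqrt m$. Let $U_B'$ be the same expression with the first $\lceil\sqrt m\rceil$ summands omitted. Let $\zeta_B$ be the point among $z_1,\dots,z_j$ nearest to $U_B'$, with ties resolved by the smallest index. Then
\[
\|U_B-\zeta_B\|\le2\|U_B-U_B'\|+\min_{i\le j}\|U_B-z_i\| .
\]
By the uniform CLT both terms tend to zero in probability as $j\to\infty$. In particular the law of $\zeta_B$, which depends only on $j$, converges weakly in $\cL_0$ to that of $G$.

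Go through all blocks in chronological order. For each $B$, use a new independent uniform variable to construct $\zeta_B^*$ by a maximal coupling of the conditional law of $\zeta_B$, given the earlier $\zeta$'s, with its unconditional law. The $\zeta_B^*$ are independent, and $\zeta_B^*$ has the law of $\zeta_B$. For each of the at most $j$ possible values, the conditional and unconditional probabilities differ in $L_1$ by at most $2\alpha(\lceil\sqrt m\rceil)$. So for large $j$, by Lemma \ref{lem:int},
\[
P(\zeta_B\ne\zeta_B^*)\le j\,\alpha(\lceil\sqrt m\rceil)\le jm^{-1/4}.
\]
This is summable over all blocks. Hence almost surely $\zeta_B=\zeta_B^*$ for all but finitely many $B$.

By Skorokhod's representation theorem, the law of $\zeta_B^*$ can be coupled with that of $G$ so that the distance tends to zero in probability as $j\to\infty$. The normalized sum of $m$ independent copies of $G$ has the law of $G$, and $\cL_0$ is Polish. From $\zeta_B^*$ and one more independent uniform variable we can thus construct independent copies $Z_t$, $t\in B$, of $G$ such that $\Gamma_B:=m^{-1/2}\sum_{t\in B}Z_t$ and $\zeta_B^*$ realize this coupling. Add independent copies for $t\le8$. Then the whole sequence $Z_1,Z_2,\dots$ is i.i.d. The construction does not depend on the number $\ep$ used below.

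\textit{Step 2: The error on one stage.} Let
\[
\Delta_j:=\max_{k\in I_j}\Big\|\sum_{2^j<t\le k}(Y_t-Z_t)\Big\| .
\]
By \eqref{eq:geom} it suffices to prove $\Delta_j=o(\lambda_j)$ a.s. Fix $\ep>0$. Define $\tilde M$ and $\tilde D^{(j)}$ like $M$ and $D^{(j)}$, with $Z_t$ in place of $Y_t$. Fernique's theorem and L\'evy's inequality \cite{LT} provide $C,\kappa>0$ such that, for all $x>0$ and all intervals $J$,
\begin{equation}\label{eq:Fernique}
P(\|G\|\ge x)\le Ce^{-\kappa x^2},\qquad P\big(\tilde M(J)>x\sqrt{|J|}\big)\le Ce^{-\kappa x^2}.
\end{equation}

For exceptional $j$ we get $P(\tilde M(I_j)>\ep\lambda)\le Ce^{-\kappa\ep^2r}=O(r^{-6})=O(c_j)$. With Lemma \ref{lem:stage}(i), almost surely $\Delta_j\le6\ep\lambda_j$ for all large exceptional $j$.

For regular $j$ we use Lemma \ref{lem:stage}(ii). The uniform CLT gives $\pi(b)\le P(\|G\|\ge b)$. By \eqref{eq:Fernique} we can therefore fix $b$ so large that $\pi(b)<e^{-2b/\ep}/16$ and, for all blocks,
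\[
E\Big[\exp\Big(\frac3\ep\big(\tilde M(B)/\sqrt m-24b\big)^+\Big)\Big]\le e .
\]
By independence, $P(\tilde D^{(j)}>\ep\lambda)\le e^{r-3r}\le j^{-2}$.

Call a block \emph{poor} if $\|U_B-\zeta_B\|>\ep$ or $\|\zeta_B^*-\Gamma_B\|>\ep$. Each of these two events has probability at most $\delta_j$, where $\delta_j\to0$. Let $s:=\lceil\ep r/b\rceil$. The first event depends only on the observations in $B$. If it occurs for $2s$ blocks of stage $j$, then it occurs for $s$ pairwise nonadjacent blocks, which has probability at most $2^r(\delta_j^s+s\alpha(m))$. By independence, the second event occurs for $s$ blocks with probability at most $2^r\delta_j^s$. These bounds are summable, because for large $j$ we have $2^r\delta_j^s\le e^{-2r}\le j^{-2}$, $2^r\le j^2$ and $\alpha(m)\le m^{-1/2}$. So almost surely every large stage has fewer than $3s$ poor blocks.

An initial segment of $I_j$ consists of whole blocks and at most one incomplete block. For large $j$, a whole block that is not poor contributes at most $2\ep\sqrt m$ to the error. Any other block contributes at most $M(B)+\tilde M(B)$. Almost surely, for all large regular $j$, it follows that
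\[
\Delta_j\le2\ep r\sqrt m+3s\cdot48b\sqrt m+D^{(j)}+\tilde D^{(j)}\le(2+288+150+1)\,\ep\lambda_j .
\]
Letting $\ep\to0$ along a sequence completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LIL}]
Let $W$ be a Brownian motion in $\cL_0$ such that $W(1)$ has the law of $G$. By Kuelbs \& LePage \cite{KL}, $W(n\,\cdot)/\sqrt{2n\LL n}$ is a.s.\ relatively compact in $C([0,1],\cL_0)$ with limit set $\cK$. The partial sums of the $Z_t$ have the joint law of $W(1),W(2),\dots$, and Gaussian tails give $\sup_s\|W(ns)-W(\lfloor ns\rfloor)\|=o(\sqrt n)$ a.s. Theorem \ref{thm:main}(ii) transfers the statement to $G_n$. For fixed $s$ and $\ph$, the maxima of $|k(1,\ph)|$ and $|k(s,\ph)-sk(1,\ph)|$ over $k\in\cK$ are $E[G(\ph)^2]^{1/2}$ and $(s(1-s)E[G(\ph)^2])^{1/2}$, by the Cauchy--Schwarz inequality. This gives the two constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
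Let $\bar R:=\bar\alpha^{-1}\bar Q$ and $u_i:=2^{-i}$. Choose $i_0\ge1$ with $u_{i_0}<\bar\alpha(1)$ and $\bar Q(u_{i_0})>0$. For $i\ge i_0$ put
\[
h_i:=\bar Q(u_i),\qquad \ell_i:=\lfloor\bar\alpha^{-1}(u_i)/2\rfloor\ge1,\qquad p_i:=u_i/(16\ell_i).
\]
Let $\eta_{i,s}$, $i\ge i_0$, $s\in\Z$, be independent Bernoulli variables with means $p_i$. Independently of these, let $\kappa_t$ be i.i.d., equal to each of $\pm h_{i_0}$ with probability $u_{i_0}/4$ and to zero otherwise. Define a supremum of tent functions and a stationary sequence by
\[
g_t:=\sup_{i,s}\,\eta_{i,s}h_i\big(\ell_i-|t-s|\big)^+,\qquad X_t:=\tfrac12(g_t-g_{t-1}+\kappa_t).
\]
Say that $(i,s)$ \emph{covers} $t$ if $s-\ell_i<t\le s+\ell_i$. All other tents vanish at $t-1$ and at $t$. For fixed $i$, the expected number of pairs $(i,s)$ that cover $t$ and have $\eta_{i,s}=1$ is $u_i/8$. So there are a.s.\ finitely many such pairs in total, $g_t$ is finite, and $|g_t-g_{t-1}|$ is at most the largest $h_i$ among them. Since $h_i>\bar Q(u)$ implies $u_i<u$,
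\[
P(|X_0|>\bar Q(u))\le\sum_{i:\,u_i<u}\frac{u_i}8+\frac u2\le u .
\]
Thus $X_0$ is integrable and $Q\le\bar Q$; it is centered because the law of $g$ is invariant under time reversal. As $2S_n=g_n-g_0+\sum_{t=1}^n\kappa_t$, the CLT holds with a nondegenerate limit.

A pair $(i,s)$ can cover both $0$ and $t$ only if $t<2\ell_i$, which implies $u_i<\bar\alpha(t)$. So the probability that $\eta_{i,s}=1$ for some such pair is at most $\bar\alpha(t)/4$. If all these $\eta_{i,s}$ are set to zero, then $\{X_k:k\le0\}$ and $\{X_k:k\ge t\}$ become independent. Hence $\alpha(t)\le3\bar\alpha(t)/4$.

The heights $H_i:=\ell_ih_i$ lie between $\bar R(u_i)/3$ and $\bar R(u_i)$. They tend to infinity, since \textbf{(A2)} would hold if $\bar R$ were bounded. Fix $A>0$. For some $c>0$ and all large $i$, at least $cH_i^2/\LL H_i$ integers $s\ge1$ satisfy $Aa_s\le H_i$. By monotonicity and Lemma \ref{lem:int},
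\[
\sum_i\frac{p_iH_i^2}{\LL H_i}\ge\frac1{48}\sum_iu_i\frac{\bar Q(u_i)\bar R(u_i)}{\LL\bar R(u_i)}\ge\frac1{48}\int_0^{u_{i_0}}\frac{\bar Q(u)\bar R(u)}{\LL\bar R(u)}\,du=\infty .
\]
By the second Borel--Cantelli lemma, infinitely many of these pairs $(i,s)$ have $\eta_{i,s}=1$. Each $s$ occurs only finitely often among them, so $g_s\ge Aa_s$ infinitely often. Since $A$ is arbitrary and $\sum_{t=1}^n\kappa_t=O(a_n)$ a.s., the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LT}]
\textit{Step 1: The chain and the class.} For $j\ge3$ we now put
\[
m_j:=2^j,\qquad n_j:=\lfloor m_j(\log j)/4\rfloor,\qquad N_j:=m_j^4 .
\]
Lubotzky, Phillips \& Sarnak \cite{LPS} constructed, for arbitrarily large $d$, finite $d$-regular graphs of arbitrarily large girth on which the transition operator of the simple random walk has norm at most $2/\sqrt d$ on centered functions. Choose such a graph with vertex set $V_j$, degree $d_j\ge4N_j^4$ and girth larger than $2N_j$. The norm is then at most $N_j^{-2}$, and $|V_j|\ge N_j^4$. Mark $\lceil|V_j|/m_j\rceil$ vertices, so that the marked fraction $\mu_j$ lies in $[1/m_j,2/m_j]$.

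Let $X_t=(X_t^{(j)})_{j\ge3}$ consist of independent stationary simple random walks on these graphs. This is a reversible Markov chain. Its transition operator is a tensor product and has norm at most $\sup_jN_j^{-2}\le1/2$ on centered functions, so $\alpha(t)\le2^{-t}$. For the $j$-th walk, induction on $k$ gives
\begin{equation}\label{eq:run}
\big|P\big(X_1^{(j)},\dots,X_k^{(j)}\text{ are unmarked}\big)-(1-\mu_j)^k\big|\le kN_j^{-2}.
\end{equation}
With probability at least $1-1/N_j$, this walk does not backtrack at times $1,\dots,N_j$. Its positions at these times then form a path, by the bound on the girth.

Let $i(n):=\lceil\log_2n\rceil$. Choose positive $b_j\uparrow\infty$ so slowly that $b_{i(n)}=o(\omega_n)$ and that $b_j/\sqrt{m_j}$ is nonincreasing and at most one. Let $\cF_j$ consist of the functions
\[
x\mapsto\frac{b_j}{\sqrt{m_j}}\,I\{x^{(j)}\in\Pi\},
\]
where $\Pi\subset V_j$ is a path with at most $n_j$ vertices, none of them marked. Let $\cF:=\bigcup_j\cF_j$, and write $\|\cdot\|_j$ for the supremum over $\cF_j$.

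\textit{Step 2: The bound in probability.} Fix $A\ge1$ and a large $n$. We distinguish three ranges of $j$.

If $n\le m_j$, then $\|S_n\|_j\le nb_j/\sqrt{m_j}\le b_{i(n)}\sqrt n$.

Let $m_j<n\le N_j$, and suppose that the first $n$ positions form a path. Its union with any $\Pi$ has fewer edges than the girth and is thus a forest. So the visits to $\Pi$ take place at consecutive times, and their number is at most the length $L$ of the longest run of unmarked positions. The expected number of visits is at most $nn_j/|V_j|\le1$. Hence $\|S_n\|_j\le b_j\max(L,1)/\sqrt{m_j}$. Let $\ell:=\lceil A\sqrt{m_jn}\rceil$. If $L\ge2\ell$, then one of the intervals $((k-1)\ell,k\ell]\subset(0,n]$ contains no marked position. By \eqref{eq:run}, and allowing for backtracking,
\[
P\big(\|S_n\|_j>4Ab_j\sqrt n\big)\le\frac n\ell e^{-\ell/m_j}+\frac2{N_j}\le\frac1A\sqrt{\frac n{m_j}}\,e^{-\sqrt{n/m_j}}+\frac2{N_j}.
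\]
The sum over this range of $j$ is at most $C/A+4/n$.

Let $n>N_j$. For $v\in V_j$ put $f_v:=I\{\cdot=v\}-1/|V_j|$, and let $K$ be the transition operator of the $j$-th walk. For four ordered times with gaps $k_1,k_2,k_3\ge0$, reversibility shows that the mixed moment of $f_v$ is $\langle f_vK^{k_1}f_v,\,K^{k_2}(f_vK^{k_3}f_v)\rangle$. The function $f_vK^kf_v$ has mean at most $2^{-k}|V_j|^{-1}$ in absolute value and $L_2$-norm at most $2^{-k}|V_j|^{-1/2}$. So the mixed moment is at most $2^{-k_1-k_3}(|V_j|^{-2}+2^{-k_2}|V_j|^{-1})$ in absolute value, and
\[
\sum_{v\in V_j}E\Big[\Big(\sum_{t=1}^nf_v(X_t^{(j)})\Big)^4\Big]\le C\Big(\frac{n^2}{|V_j|}+n\Big)\le\frac{2Cn^2}{N_j}.
\]
Since $\|S_n\|_j\le b_jm_j^{-1/2}n_j\max_v|\sum_{t=1}^nf_v(X_t^{(j)})|$, Markov's inequality gives
\[
P\big(\|S_n\|_j>Ab_j\sqrt n\big)\le\frac{2Cn_j^4}{A^4m_j^2N_j}\le\frac{2C(\log j)^4}{A^4m_j^2},
\]
which is summable in $j$.

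In the last two ranges $b_j\le b_{i(n)}$. Altogether, $\limsup_nP(\|S_n\|>4Ab_{i(n)}\sqrt n)=O(1/A)$. Hence $\|S_n\|/(\omega_n\sqrt n)\to0$ in probability.

\textit{Step 3: Failure of the LIL.} Let $A_j$ be the event that $X_1^{(j)},\dots,X_{n_j}^{(j)}$ form a path without marked vertices. These events are independent, and by \eqref{eq:run}
\[
P(A_j)\ge e^{-4n_j/m_j}-2/N_j\ge1/j-2/N_j .
\]
So almost surely infinitely many of them occur. On $A_j$ the observed path is an admissible $\Pi$, and
\[
\|S_{n_j}\|\ge\frac{b_j(n_j-1)}{\sqrt{m_j}}=\Big(\frac12+o(1)\Big)b_j\,a_{n_j}.
\]
As $b_j\to\infty$, this proves the theorem.
\end{proof}

\end{document}
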